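# Imaging Anisotropic Conductivity from $N$ Smooth Internal Measurements: Rate Barriers and a Radon–Hurwitz Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a smooth anisotropic conductivity in dimension $d\ge2$ can be recovered in $L^2$ from $N$ internal potentials. The excitations are smooth and fixed, the data have $H^1$ error $\delta$, and the prior consists of ellipticity and $W^{2,\infty}$ bounds, which the exact tensor satisfies strictly. For every choice of excitations, uniqueness fails if $N<d(d+1)/2$, and the rate is never better than $\delta^{2/3}$. It is no better than $\delta^{4/7}$ if $N<d(d+3)/2-\rho(d/2)-1$, where $\rho$ is the Radon–Hurwitz function. Both thresholds are sharp when interior sources are allowed and the excitations are adapted to the conductivity. In three dimensions the best exponents for six, seven, and eight or more measurements are exactly $1/2$, $4/7$ and $2/3$. With suitable excitations, they are attained by minimizing a mixed least-squares population loss with an $H^2$ penalty.

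## 1 Introduction

Internal data make it possible to image direction-dependent conductivities, but each measurement costs a separate experiment. It is therefore natural to ask what accuracy a given number of experiments can deliver. Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a smooth bounded domain. For $i=1,\dots,N$, let $u_i(A)$ be the mean-zero solution of

$$-\nabla\cdot(A\nabla u_i)=f_i\ \text{ in }\Omega,\qquad \vec n\cdot A\nabla u_i=g_i\ \text{ on }\partial\Omega,\tag{1.1}$$

where the real excitations satisfy $\int_\Omega f_i+\int_{\partial\Omega}g_i=0$. We call them *source-free* if all $f_i$ vanish. Let $\mathcal S_d$ be the space of real symmetric $d\times d$ matrices. The admissible set $\mathcal K$ consists of the measurable $\mathcal S_d$-valued fields with eigenvalues in $[c_0,c_1]\subset(0,\infty)$. The task is to recover $A^\dagger\in\mathcal K$ from data with $\|z_i^\delta-u_i(A^\dagger)\|_{H^1(\Omega)}\le\delta$.

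Cen, Jin, Li and Zhou [7] discretized the mixed least-squares functional of Kohn and Lowe [14] by neural networks. For $A^\dagger\in W^{2,\infty}$ satisfying the projected source condition of Deckelnick and Hinze [8], they proved the $L^2$ rate $\delta^{1/2}$. Bal and Uhlmann [4] showed that $d(d+3)/2-1$ nonconstant source-free solutions determine conductivities close to a constant one, with a Lipschitz estimate from $W^{2,\infty}$ to $L^\infty$. Bonito et al. [5] proved Hölder estimates for scalar coefficients and noted that matrices require several sources. For other internal functionals, the link between redundancy, ellipticity and stability was developed in [2, 3, 15].

In this work we prove lower bounds that hold for all smooth excitations and all algorithms, and we construct excitations that attain them. Put $\rho(2^{4a+b}q)=8a+2^b$ for $q$ odd and $0\le b\le3$, and $\rho(t)=0$ for $t\notin\mathbb N$. Set $r(d)=\rho(d/2)+1$ and

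$$N_0=\tfrac12d(d+1),\quad N_1=N_0+\lfloor d/2\rfloor,\quad N_2=N_0+d-r(d),\quad N_3=N_0+d-1.$$

Consider a smooth $A^\dagger$ that strictly satisfies the ellipticity bounds and a $W^{2,\infty}$ bound. When the excitations are smooth and chosen optimally for $A^\dagger$, we obtain the following.

- Uniqueness is possible if and only if $N\ge N_0$. The exponent $1/2$ is then attainable, and it is optimal for $N=N_0$ and odd $d$.
- The largest exponent is $2/3$, and it is attainable if and only if $N\ge N_2$.
- For $N<N_2$ the exponent is at most $4/7$. It equals $4/7$ if $d\ge3$ and $N_1\le N<N_2$.

For source-free excitations the same holds with $N_3$ in place of $N_2$, with attainability proved for $A^\dagger$ near the identity. Thus the count in [4] is minimal for the best rate, and interior sources save exactly $\rho(d/2)$ experiments. In two and three dimensions every exponent is determined:

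| | no uniqueness | $\delta^{1/2}$ | $\delta^{4/7}$ | $\delta^{2/3}$ |
|---|---|---|---|---|
| $d=2$, sources allowed | $N\le2$ | – | – | $N\ge3$ |
| $d=2$, source-free | $N\le2$ | $N=3$ | – | $N\ge4$ |
| $d=3$, either case | $N\le5$ | $N=6$ | $N=7$ | $N\ge8$ |

No source condition is imposed. The results concern the smoothness class of [7], and do not address sharpness within its smaller source class.

Several tools are borrowed. The measurement operator is adjoint to the linearized isometric embedding operator of $(u_1,\dots,u_N)$. Our reduction to a first-order system is dual to that of Bryant, Griffiths and Yang [6], and is related to the construction in [4]. For $N=N_0$ and $d\ge3$, that system is known to be non-elliptic by the Adams–Lax–Phillips theorem [1]; see [6] and [12, Lemma 3.3]. The counting argument in Lemma 3.1 is Gromov's [10, §2.3.8], see also [9]. The role of half a derivative and of Poisson brackets goes back to Hörmander [13]. The source-free upper bound for $N=N_3$ is essentially that of [4], in other norms. To our knowledge, the rate barriers, the threshold $N_2$ and the excitations with exponent $4/7$ are new.

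Section 2 formulates the problem, Section 3 contains the lower and upper bounds, and Section 4 gives examples and lists the cases left open. We write $A:B=\operatorname{tr}(AB)$, $(\cdot,\cdot)$ for the $L^2$ pairing, and $\|\cdot\|_s$ for the $H^s(\mathbb R^d)$ norm. The divergence of a matrix is taken row by row. Positive constants $c$ and $C$ are independent of $\delta$ and of the frequency $\lambda$.

## 2 Problem formulation: reduction to a first-order system

### 2.1 The modulus of continuity

We allow any integer smoothness $m\ge1$. The introduction describes the case $m=2$.

**Assumption 2.1.** The tensor $A^\dagger\in C^\infty(\overline\Omega;\mathcal S_d)$ has eigenvalues in $(c_0,c_1)$ on $\overline\Omega$, and $\|A^\dagger\|_{W^{m,\infty}}<M$. The excitations are smooth and independent of $\delta$.

Write $u_i=u_i(A^\dagger)$ and define

$$\omega(\delta)=\sup\Big\{\|A-A^\dagger\|_{L^2}:\ A\in\mathcal K,\ \|A\|_{W^{m,\infty}}\le M,\ \max_i\|u_i(A)-u_i\|_{H^1}\le\delta\Big\}.$$

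Every $A$ in this supremum is compatible with the data $z_i^\delta=u_i$. Hence no algorithm can guarantee an error below $\omega(\delta)/2$. Conversely, any tensor that satisfies the prior and fits the data within $\delta$ has error at most $\omega(2\delta)$. The relevant exponents are

$$\alpha_\ell=\frac{m}{m+1+\ell},\qquad \ell\in\{0,\tfrac12,1\}.$$

For $m=2$ they equal $2/3$, $4/7$ and $1/2$. For $B\in L^2(\Omega;\mathcal S_d)$ let

$$R(B)=\max_i\ \sup_{\|\psi\|_{H^1(\Omega)}\le1}|(B\nabla u_i,\nabla\psi)|.$$

**Lemma 2.1.** If $A=A^\dagger+B\in\mathcal K$, then $cR(B)\le\max_i\|u_i(A)-u_i\|_{H^1}\le CR(B)$.

*Proof.* Subtracting the weak formulations gives
$$(A\nabla(u_i(A)-u_i),\nabla\psi)=-(B\nabla u_i,\nabla\psi)\qquad\text{for all }\psi\in H^1(\Omega).$$
Boundedness of $A$ yields the first inequality. For the second, take $\psi=u_i(A)-u_i$ and use the Poincaré inequality. ∎

### 2.2 Potentials as coordinates

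Suppose that the $\nabla u_i$ span $\mathbb R^d$ at some point. After relabeling, $y=\Phi(x)=(u_1,\dots,u_d)$ is a diffeomorphism from a neighborhood of that point onto an open set $V$. Put

$$U_k=u_k\circ\Phi^{-1},\qquad H_k=\nabla^2U_k,\qquad \widetilde B\circ\Phi=|\det\Phi'|^{-1}\Phi'B\Phi'^{\top}.$$

For $B$ supported in this neighborhood,

$$(B\nabla u_k,\nabla(\psi\circ\Phi))=(\widetilde B\nabla U_k,\nabla\psi).\tag{2.1}$$

Moreover,

$$\nabla\cdot(\widetilde B\nabla U_k)=(\nabla\cdot\widetilde B)\cdot\nabla U_k+\widetilde B:H_k.\tag{2.2}$$

Since $U_k=y_k$ for $k\le d$, the first $d$ measurements control $\nabla\cdot\widetilde B$. The others control the component of $\widetilde B$ orthogonal to

$$W(y)=\{S\in\mathcal S_d:\ S:H_k(y)=0\text{ for all }k\},\qquad \dim W(y)\ge N_0+d-N.\tag{2.3}$$

In the source-free case $\nabla\cdot(\widetilde A^\dagger\nabla U_k)=0$ for all $k$. By (2.2), $W(y)$ then contains the positive definite matrix $\widetilde A^\dagger(y)$.

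The divergence is elliptic on sections of $W$ precisely when $W$ contains no nonzero singular matrix. This is governed by the following result.

**Lemma 2.2** (Adams, Lax and Phillips [1]). The largest dimension of a subspace of $\mathcal S_d$ whose nonzero elements are all invertible is $r(d)$.

## 3 Error analysis

### 3.1 Lower bounds

Assumption 2.1 holds throughout this subsection. We begin with perturbations that leave the data unchanged.

**Lemma 3.1.** Suppose that $N<N_0$, or that the $\nabla u_i$ span $\mathbb R^d$ nowhere. Then $R(B)=0$ for some nonzero $B\in C_c^\infty(\Omega;\mathcal S_d)$.

*Proof.* In the second case, the gradients have constant rank near a point of maximal rank. There we choose a nonzero, compactly supported smooth field $X$ orthogonal to all of them, and take $B=XX^\top$.

Now let $N<N_0$, and put $\mathcal D\psi=\sum_i\operatorname{sym}(\nabla u_i\nabla\psi_i^\top)$ for $\psi=(\psi_1,\dots,\psi_N)$. We seek an operator $SF=\sum_{|\beta|\le\nu}S_\beta(x):\partial^\beta F$, with $S_\beta(x)\in\mathcal S_d$, such that $S\mathcal D=0$.

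At each $x$ this is a homogeneous linear algebraic system, with coefficients smooth in $x$. It has $N_0\binom{\nu+d}{d}$ unknowns and $N\binom{\nu+1+d}{d}$ equations, so it is underdetermined for large $\nu$. Near a point where its rank is maximal, it has a smooth nonvanishing solution. Choose a test function $\phi$ supported there with $B=S^*\phi\ne0$. For every smooth $\psi$,
$$\sum_i(B\nabla u_i,\nabla\psi_i)=(\phi,S\mathcal D\psi)=0.\qquad∎$$

Next we work in the coordinates of Section 2.2 and fix a cube $Q_0\Subset V$. All three rate barriers come from the following construction.

**Lemma 3.2.** Let $(\ell,h)$ be $(0,1)$, $(\frac12,\lambda^{-1/2})$ or $(1,1)$, and let $Q\subset Q_0$ be a cube. Suppose that a real $\varphi\in C^\infty(\overline Q)$ and $G_0\in C_c^\infty(Q;\mathcal S_d)$ satisfy, for all $\beta$ and $k$,

$$|\nabla\varphi|\ge c,\qquad|\partial^\beta\nabla\varphi|\le C_\beta,\qquad G_0\nabla\varphi=0,\qquad\|G_0\|_{L^2}^2\ge c|Q|,$$
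$$|\partial^\beta G_0|\le C_\beta h^{-|\beta|},\qquad|\partial^\beta(G_0:H_k)|\le C_\beta\lambda^{-\ell}h^{-|\beta|}.$$

Then for large $\lambda$ there is $G\in C_c^\infty(Q;\mathcal S_d)$ with $\|G\|_{W^{m,\infty}}\le C\lambda^m$, $\|G\|_{L^2}^2\ge c|Q|$ and

$$|(G\nabla U_k,\nabla\psi)|\le C\lambda^{-1-\ell}|Q|^{1/2}\|\psi\|_{H^1(Q)}.\tag{3.1}$$

The constants depend on $Q$, $\varphi$ and $G_0$ only through the constants in the hypotheses.

*Proof.* Let $X=\nabla\varphi/|\nabla\varphi|^2$ and
$$T(v)=vX^\top+Xv^\top-(v\cdot\nabla\varphi)XX^\top.$$
Then $T(v)$ is symmetric and $T(v)\nabla\varphi=v$. Define $G_{n+1}=\mathrm i\,T(\nabla\cdot G_n)$ for $n=0,1$, and

$$F=e^{\mathrm i\lambda\varphi}(G_0+\lambda^{-1}G_1+\lambda^{-2}G_2),\qquad G=\operatorname{Re}F.$$

We have $|\partial^\beta G_n|\le C_\beta h^{-n-|\beta|}$, which gives the $W^{m,\infty}$ bound. Also $G=G_0\cos\lambda\varphi+O((\lambda h)^{-1})$. One integration by parts shows that $\int|G_0|^2\cos2\lambda\varphi=O((\lambda h)^{-1}|Q|)$, and the $L^2$ bound follows.

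The choice of $G_1$ and $G_2$ makes the divergence telescope: $\nabla\cdot F=\lambda^{-2}e^{\mathrm i\lambda\varphi}\nabla\cdot G_2$. By (2.2), $\nabla\cdot(F\nabla U_k)=e^{\mathrm i\lambda\varphi}a$, where $a\in C_c^\infty(Q)$ and

$$|\partial^\beta a|\le C_\beta\big(\lambda^{-\ell}+(\lambda h)^{-1}+\lambda^{-2}h^{-3}\big)h^{-|\beta|}\le C_\beta\lambda^{-\ell}h^{-|\beta|}.$$

Since $X\cdot\nabla\varphi=1$,

$$\int e^{\mathrm i\lambda\varphi}a\psi=\frac{\mathrm i}{\lambda}\int e^{\mathrm i\lambda\varphi}\big(aX\cdot\nabla\psi+\nabla\cdot(aX)\,\psi\big).$$

Applying this identity again to the last term gives

$$\Big|\int e^{\mathrm i\lambda\varphi}a\psi\Big|\le C\big(\lambda^{-1}\|a\|_{L^\infty}+\lambda^{-2}\|a\|_{W^{2,\infty}}\big)|Q|^{1/2}\|\psi\|_{H^1(Q)}.$$

As $h^{-2}\le\lambda$, this proves (3.1). ∎

The case $\ell=1$ requires a phase adapted to $W$ on an open set.

**Lemma 3.3.** Let $N=N_0$. Suppose that $d$ is odd, or that $d=2$ and the excitations are source-free. On some open subset of $V$ there are a smooth real $\varphi$ with $\nabla\varphi\ne0$ and a smooth nonvanishing section $S$ of $W$ with $S\nabla\varphi=0$.

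*Proof.* Shrink $V$ so that $\dim W\ge d$ is constant, and choose smooth, pointwise independent sections $B_1,\dots,B_d$. In the planar case take $B_1=\widetilde A^\dagger$. Let
$$\pi(y,\xi)=\det(B_1(y)\xi,\dots,B_d(y)\xi).$$
It suffices to solve $\pi(y,\nabla\varphi)=0$ with $\nabla\varphi\neq0$. Indeed, the singular matrix $(B_a\nabla\varphi)_a$ then has constant rank on a smaller open set. There it has a smooth nonzero null vector $b$, and we take $S=\sum_ab_aB_a$.

If $\pi\equiv0$, take $\varphi=y_1$. Otherwise, after a rotation and shrinking, $\pi(y,e_1)\ne0$ on $V$. For $\xi'\in\mathbb R^{d-1}\setminus\{0\}$, the polynomial $\tau\mapsto\pi(y,\tau,\xi')$ has a real root of odd multiplicity. For odd $d$ this follows from its degree. For $d=2$, the quadratic form $\pi(y,\cdot)$ vanishes on two independent real eigenvectors of $B_1^{-1}B_2$, so both roots are real and simple.

Let $\mu$ be the least odd multiplicity of a real root over all $(y,\xi')$, attained by $\tau_0$ at $(y_0,\xi_0')$. For nearby parameters, exactly $\mu$ complex roots lie near $\tau_0$, counted with multiplicity. Nonreal roots occur in conjugate pairs, so one of these roots is real with odd multiplicity. By minimality, its multiplicity is $\mu$.

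This root $\tau(y,\xi')$ is a simple zero of $\partial_\tau^{\mu-1}\pi$, and hence is smooth. The method of characteristics now gives a local smooth solution of $\partial_1\varphi=\tau(y,\nabla'\varphi)$ with $\varphi=\xi_0'\cdot y'$ on $\{y_1=y_{0,1}\}$. ∎

**Theorem 3.1.** Let Assumption 2.1 hold. For every choice of excitations and all small $\delta>0$:

1. If $N<N_0$, then $\omega(0)>0$.
2. If $N=N_0$, and either $d$ is odd or $d=2$ with source-free excitations, then $\omega(\delta)\ge c\delta^{\alpha_1}$.
3. If $N<N_2$, or if $N<N_3$ with source-free excitations, then $\omega(\delta)\ge c\delta^{\alpha_{1/2}}$.
4. For every $N$, $\omega(\delta)\ge c\delta^{\alpha_0}$.

*Proof.* Whenever Lemma 3.1 applies, $A^\dagger+tB$ is admissible for small $t$ and has the same data as $A^\dagger$. Then $\omega(0)>0$. This proves part 1, and in the other parts we may assume that the coordinates of Section 2.2 exist.

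For part 4, apply Lemma 3.2 with $\ell=0$, $Q=Q_0$, $\varphi=y_1$ and $G_0=\chi e_2e_2^\top$, where $0\ne\chi\in C_c^\infty(Q_0)$. For part 2, place $Q_0$ in the open set of Lemma 3.3, and use its phase with $\ell=1$ and $G_0=\chi S$.

In part 3, every $W(y)$ contains a nonzero singular matrix. If $N<N_2$, this follows from (2.3) and Lemma 2.2. In the source-free case, $W(y)$ contains $\widetilde A^\dagger(y)>0$ and an independent matrix $S$, and $S-t\widetilde A^\dagger(y)$ is singular for some real $t$.

Fill at least half of $Q_0$ with disjoint cubes $Q_j$ of side $h=\lambda^{-1/2}$ and centers $y^j$. Choose $S_j\in W(y^j)$ and $\xi^j\in\mathbb R^d$, both of norm one, with $S_j\xi^j=0$. Fix $0\ne\chi\in C_c^\infty((-\frac12,\frac12)^d)$, and on $Q_j$ take

$$\varphi=\xi^j\cdot y,\qquad G_0=\chi\big((y-y^j)/h\big)S_j.$$

Since $S_j:H_k(y)=S_j:(H_k(y)-H_k(y^j))$, the hypotheses of Lemma 3.2 hold with $\ell=\frac12$, uniformly in $j$. We add the resulting fields and sum (3.1) by the Cauchy–Schwarz inequality.

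In each case, returning to the variable $x$ through (2.1) and multiplying by $\lambda^{-m}$ gives $B_\lambda\in C_c^\infty(\Omega;\mathcal S_d)$ with

$$\|B_\lambda\|_{W^{m,\infty}}\le C,\qquad\|B_\lambda\|_{L^2}\ge c\lambda^{-m},\qquad R(B_\lambda)\le C\lambda^{-m-1-\ell}.$$

For a small fixed $t>0$, the tensor $A^\dagger+tB_\lambda$ satisfies the prior. By Lemma 2.1, its data differ from those of $A^\dagger$ by at most $\lambda^{-m-1-\ell}$. Taking $\lambda=\delta^{-1/(m+1+\ell)}$ completes the proof. ∎

**Remark 3.1.** The perturbations are compactly supported. Hence the theorem also holds for Dirichlet excitations with $H^1$ noise, and knowledge of $A^\dagger|_{\partial\Omega}$ does not improve the exponents.

### 3.2 Upper bounds

We now prescribe the potentials, and obtain the excitations from (1.1). Take $u_j=x_j$ for $j\le d$, and suppose that $H_{d+1},\dots,H_N$ are independent at the origin. Near the origin, $W(x)$ then has dimension $w=N_0+d-N$ and a smooth frame $B_1(x),\dots,B_w(x)$. Set

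$$Pv=\nabla\cdot\sum_{a=1}^wv_aB_a,\qquad p(x,\xi)b=\sum_{a=1}^wb_aB_a(x)\xi,$$

so that $P$ has principal symbol $\mathrm ip$. We seek a ball $\mathcal O$ centered at the origin such that

$$\|v\|_{-1-\ell}\le C\|Pv\|_{-2}\qquad\text{for all }v\in C_c^\infty(\mathcal O)^w.\tag{3.2}$$

We call (3.2) *robust* if $\mathcal O$ and $C$ can be retained under small $C^\infty$ perturbations of the coefficients of $P$. With the Poisson bracket $\{F,G\}=\nabla_\xi F\cdot\nabla_xG-\nabla_xF\cdot\nabla_\xi G$, consider the following condition.

**(H)** For each $\xi\ne0$, either $p(0,\xi)$ is injective, or its kernel is a line $\mathbb Rb$ and there are $\zeta,\zeta'$ orthogonal to its range with $\{\zeta\cdot pb,\zeta'\cdot pb\}(0,\xi)\ne0$.

**Lemma 3.4.** If $p(0,\xi)$ is injective for all $\xi\ne0$, then (3.2) holds with $\ell=0$. If $d\ge3$ and (H) holds, then (3.2) holds with $\ell=\frac12$. Both estimates are robust.

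*Proof.* Put $\eta=\|Pv\|_{-2}+\|v\|_{-2}$. We first prove $\|v\|_{-1-\ell}\le C\eta$.

Fix $\xi_0\ne0$. Let $\chi$ be a scalar symbol of order zero supported in a small conic neighborhood of $(0,\xi_0)$, and put $Y=\langle D\rangle^{-2}\chi(x,D)v$. Commuting with $P$ gives $\|PY\|_0+\|Y\|_0\le C\eta$. The symbols below are needed only on a slightly larger cone. Extending them produces smoothing errors bounded by $C\eta$.

If $p(0,\xi_0)$ is injective, a left parametrix gives $\|Y\|_1\le C\eta$. Otherwise, choose a basis of $\mathbb R^w$ ending with $b$. Choose linear coordinates on the target $\mathbb R^d$ whose last $d-w+1$ members annihilate the range of $p(0,\xi_0)$ and begin with $\zeta,\zeta'$. Then

$$p=\begin{pmatrix}p_{11}&p_{12}\\p_{21}&p_{22}\end{pmatrix}.$$

At $(0,\xi_0)$, the $(w-1)\times(w-1)$ block $p_{11}$ is invertible and the other blocks vanish. The real column $q=p_{22}-p_{21}p_{11}^{-1}p_{12}$ therefore has the same differential as $p_{22}$ there. By (H), after exchanging $\zeta$ and $\zeta'$ if necessary, $\{q_1,q_2\}\ge c|\xi|$ on a small cone.

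Write $Y=(Y',Y_w)$, and let $T_j$ be a self-adjoint quantization of $q_j$. Applying an operator with symbol $(-p_{21}p_{11}^{-1},I)$ to $PY$ gives $\|T_jY_w\|_0\le C\eta$. The operator $\mathrm i[T_1,T_2]$ has principal symbol $\{q_1,q_2\}$. By Gårding's inequality,

$$c\|Y_w\|_{1/2}^2\le|([T_1,T_2]Y_w,Y_w)|+C\eta^2\le2\|T_1Y_w\|_0\|T_2Y_w\|_0+C\eta^2\le C\eta^2.$$

The first block row gives $\|Y'+(p_{11}^{-1}p_{12})(x,D)Y_w\|_1\le C\eta$. Hence $\|Y\|_{1/2}\le C\eta$.

Finitely many such cones cover $\overline{\mathcal O}\times\mathbb S^{d-1}$ when $\mathcal O$ is small. A partition of unity yields $\|v\|_{-1-\ell}\le C\eta$. The constant depends only on the ellipticity and bracket lower bounds on these cones, and on finitely many derivatives of the coefficients. It is therefore uniform under small perturbations.

It remains to absorb $\|v\|_{-2}$. For every $\varepsilon>0$ we have $\|v\|_{-2}\le\varepsilon\|v\|_{-1-\ell}$ once $\mathcal O$ is small enough. Otherwise, Rellich's theorem would produce a nonzero element of $H^{-1-\ell}(\mathbb R^d)$ supported at the origin. Its Fourier transform would be a nonzero polynomial, which is impossible because $1+\ell\le d/2$. ∎

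Condition (H) asks $W(x)$ to twist at every characteristic point. The next lemma shows that Hessians of harmonic functions can produce this twist.

**Lemma 3.5.** Let $2\le w\le(d+1)/2$ and $N=N_0+d-w$. There are harmonic polynomials $u_{d+1},\dots,u_N$ of degree at most three, with independent Hessians at the origin, and a frame of $W$ for which (H) holds.

*Proof.* We first choose a first-order Taylor polynomial $S_a+\sum_jx_jS_{a,j}$ for each frame element, with $S_1=I$ and $S_{1,j}=0$. Write $S(b)=\sum_ab_aS_a$.

*Step 1: the constant terms.* For almost every $(S_2,\dots,S_w)$, the following three properties hold.

(a) Zero is a regular value of $(b,\xi)\mapsto S(b)\xi$ on $\mathbb S^{w-1}\times\mathbb S^{d-1}$.

At a zero we have $(b_2,\dots,b_w)\ne0$, because $S_1=I$. The map is thus a submersion in the parameters $S_a$, and the parametric transversality theorem applies.

(b) There are no orthonormal $b,b'$ and unit $\xi$ with $S(b)\xi=S(b')\xi=0$.

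At such a point, the last $w-1$ components of $b$ and $b'$ form independent vectors, since otherwise $I\xi=0$. The $2d$ equations are therefore submersive in the parameters. The triples $(b,b',\xi)$ form a manifold of dimension $2w+d-4<2d$, so transversality excludes solutions.

(c) If linear forms $L_a$ satisfy $\sum_aL_a(\xi)\,(S_a\xi\cdot\xi)\equiv0$, then all $L_a$ vanish.

This condition is Zariski open, so one example suffices. Take $S_a=e_ae_a^\top$ for $a\ge2$. The monomials divisible by $\xi_1^2$ give $L_1=0$, and then those divisible by $\xi_a^2$ give $L_a=0$.

Fix such $S_a$. By (a), the zero set $\Sigma$ of $S(b)\xi$ is a manifold of dimension $w-2$, on which

$$\operatorname{span}\{S_1\xi,\dots,S_w\xi\}+\operatorname{ran}S(b)=\mathbb R^d.$$

By (b), $Z=\{S_1\xi,\dots,S_w\xi\}^\perp$ is a vector bundle over $\Sigma$ of rank $d-w+1\ge w$. Since $S(b)$ is symmetric, taking orthogonal complements above shows that $S(b)$ is injective on $Z$.

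*Step 2: the linear terms.* At $(b,\xi)\in\Sigma$, let $J$ be the matrix whose $j$-th column is $\sum_ab_aS_{a,j}\xi$. The bracket in (H) equals

$$\zeta'\cdot JS(b)\zeta-\zeta\cdot JS(b)\zeta',\qquad\zeta,\zeta'\in Z.\tag{3.3}$$

This is a section of $\Lambda^2Z^*$ that depends linearly on the parameters $S_{a,j}$, $a\ge2$. At any fixed point of $\Sigma$, these parameters make $J$ arbitrary. Since $S(b)$ is injective on $Z$, they make (3.3) an arbitrary skew form. Hence, for almost every choice, the section is transverse to the zero section. Because

$$\operatorname{rank}\Lambda^2Z^*\ge\binom w2>w-2=\dim\Sigma,$$

it vanishes nowhere. Fix such a choice.

*Step 3: the potentials.* By (c), the $S_a$ are independent. Let $E_{d+1},\dots,E_N$ be a basis of their orthogonal complement in $\mathcal S_d$.

For a cubic form $\theta$, consider the numbers $S_a:\nabla^2\partial_j\theta$. A linear relation among these functionals of $\theta$ is exactly a relation of the kind excluded by (c). They can therefore be prescribed freely. Choose cubic forms $\theta_k$ with

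$$S_a:\nabla^2\partial_j\theta_k=-S_{a,j}:E_k,$$

and put $u_k=\frac12E_kx\cdot x+\theta_k$. The equations with $a=1$, together with $I:E_k=0$, show that $u_k$ is harmonic. Also
$$\Big(S_a+\sum_jx_jS_{a,j}\Big):\nabla^2u_k=O(|x|^2).$$
Projecting $S_a+\sum_jx_jS_{a,j}$ orthogonally onto $W(x)$ thus gives a smooth frame with the chosen Taylor polynomials. This frame satisfies (H). ∎

**Theorem 3.2.** Let $(N,\ell)$ be one of the following:

1. $N=N_0$ and $\ell=1$;
2. $N=N_1$ and $\ell=\frac12$, with $d\ge3$;
3. $N=N_2$ or $N=N_3$, and $\ell=0$.

There are polynomials $u_1,\dots,u_N$ of degree at most three such that

$$\|B\|_{L^2(\Omega)}\le C\,R(B)^{\alpha_\ell}\,\|B\|_{H^m(\Omega)}^{1-\alpha_\ell}\qquad\text{for all }B\in H^m(\Omega;\mathcal S_d).\tag{3.4}$$

They can be taken harmonic, except in case 3 with $N=N_2<N_3$. Apart from case 1 with $d\ge4$, the estimate also holds uniformly for all families in a $C^\infty(\overline\Omega)$-neighborhood of these polynomials.

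In particular, for every $A^\dagger$ as in Assumption 2.1, the excitations $f_i=-\nabla\cdot(A^\dagger\nabla u_i)$ and $g_i=\vec n\cdot A^\dagger\nabla u_i$ give $\omega(\delta)\le C\delta^{\alpha_\ell}$.

*Proof.* We first establish (3.2). Any constant space $W$ is realized by the potentials $x_j$ and $\frac12E_kx\cdot x$, where the $E_k$ form a basis of $W^\perp$. They are harmonic if $I\in W$.

In case 3, take $W=\mathbb RI$ if $N=N_3$, and otherwise the space of dimension $r(d)$ from Lemma 2.2. Lemma 3.4 applies. In case 2, use Lemmas 3.4 and 3.5 with $w=\lfloor(d+1)/2\rfloor$.

In case 1, take $B_1=I$ and $B_j=e_1e_j^\top+e_je_1^\top$ for $2\le j\le d$. Then $P$ is the acoustic system, with

$$p(\xi)=\begin{pmatrix}\xi_1&\xi'^\top\\\xi'&\xi_1I\end{pmatrix},\qquad\det p(\xi)=\xi_1^{d-2}(\xi_1^2-|\xi'|^2).$$

We have $e^{-x_1}Pv=(I+P)(e^{-x_1}v)$. Since $p$ is real symmetric, $\|(I+\mathrm ip(\xi))^{-1}\|\le1$. Plancherel's theorem gives (3.2) with $\ell=1$ on any ball.

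For $d\le3$ this system is strictly hyperbolic in $x_1$, and so is the adjoint of any small perturbation $P'$. Extend the coefficients to be constant outside a compact set. By the well-posedness theorem for strictly hyperbolic systems [16, Chapter IV], $P'^*\psi=F$ has a solution on a slab containing $\overline{\mathcal O}$ with $\|\psi\|_{H^2}\le C\|F\|_2$, uniformly in the perturbation. Then
$$|(v,F)|=|(P'v,\psi)|\le C\|P'v\|_{-2}\|F\|_2,$$
so (3.2) is robust in this case too.

We now derive (3.4). A dilation changes only the constant in (3.4) and preserves degrees and harmonicity, so we may assume $\overline\Omega\subset\mathcal O$. Extend $B$ by zero. The test functions defining $R$ need not vanish on $\partial\Omega$, and hence $\|\nabla\cdot(B\nabla u_k)\|_{-1}\le CR(B)$. By (2.2),

$$\|\nabla\cdot B\|_{-1}+\sum_k\|B:H_k\|_{-1}\le CR(B).$$

Write $B=\sum_av_aB_a+B^\perp$ with $B^\perp(x)\perp W(x)$. The field $B^\perp$ is a combination of the functions $B:H_k$ with smooth matrix coefficients. Thus

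$$\|B^\perp\|_{-1}\le CR(B),\qquad\|Pv\|_{-2}=\|\nabla\cdot B-\nabla\cdot B^\perp\|_{-2}\le CR(B).$$

By mollification, (3.2) applies to $v\in L^2$ supported in $\overline\Omega$. We obtain

$$\|B\|_{-1-\ell}\le CR(B).\tag{3.5}$$

For a nearby family, extend its difference from the polynomials to a small compactly supported function. The map $\Phi$ of Section 2.2 is then a diffeomorphism close to the identity, with $\Phi(\overline\Omega)\subset\mathcal O$. Projecting the old frame onto the new $W$ gives a small perturbation of $P$. If (3.2) is robust, the same argument proves (3.5) for $\widetilde B$, and hence for $B$, with a uniform constant.

Finally, let $\mathcal E$ be an extension operator from $\Omega$ to $\mathbb R^d$ that is bounded on both $L^2$ and $H^m$. Let $F_\lambda$ be the part of $\mathcal EB$ with frequencies $|\xi|\le\lambda$. For $\lambda\ge1$, (3.5) gives

$$\|B\|_{L^2}^2=(B,\mathcal EB-F_\lambda)+(B,F_\lambda)\le C\|B\|_{L^2}\big(\lambda^{-m}\|B\|_{H^m(\Omega)}+\lambda^{1+\ell}R(B)\big).$$

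Since $R(B)\le C\|B\|_{H^m(\Omega)}$, optimizing over $\lambda\ge1$ proves (3.4). The bound on $\omega$ follows from Lemma 2.1. ∎

**Remark 3.2.** Extra measurements cannot increase $\omega$. In the robust cases, elliptic regularity shows that one set of excitations serves all conductivities in a $C^\infty$-neighborhood of $A^\dagger$. Harmonic potentials give source-free excitations at $A^\dagger=I$, and thus on such a neighborhood of $I$. This covers every entry of the table in Section 1. There is one exception to the phrase "near the identity" used there: for $d\ge4$ and $N_0\le N<N_1$, the source-free exponent $\alpha_1$ is proved at $A^\dagger=I$ only.

### 3.3 Error estimate for the population loss

The rates are achieved by the method of [7], once its $L^2$ penalty is strengthened and its projection is replaced by the constraint $A\in\mathcal K$. For $A\in\mathcal K\cap H^m$ and $\sigma_i\in H^1(\Omega)^d$, define

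$$\begin{aligned}\mathcal J(A,\sigma)=\sum_{i=1}^N\Big(&\|\sigma_i-A\nabla z_i^\delta\|_{L^2(\Omega)}^2+\|\nabla\cdot\sigma_i+f_i\|_{L^2(\Omega)}^2\\&+\|\vec n\cdot\sigma_i-g_i\|_{L^2(\partial\Omega)}^2\Big)+\delta^2\|A\|_{H^m(\Omega)}^2.\end{aligned}$$

**Theorem 3.3.** Let Assumption 2.1 and (3.4) hold, and let $\delta\le1$. Suppose that a class of such pairs contains one with $\|A-A^\dagger\|_{W^{m,\infty}}\le\delta$ and $\|\sigma_i-A^\dagger\nabla u_i\|_{H^1}\le\delta$ for all $i$. Then every minimizer $(\widehat A,\widehat\sigma)$ of $\mathcal J$ over this class satisfies
$$\|\widehat A-A^\dagger\|_{L^2(\Omega)}\le C\delta^{\alpha_\ell}.$$

*Proof.* Comparison with the given pair yields $\mathcal J(\widehat A,\widehat\sigma)\le C\delta^2$. Hence $\|\widehat A\|_{H^m}\le C$, and all residuals are $O(\delta)$. As in the proof of [7, Theorem 3.1], integration by parts gives

$$\begin{aligned}((A^\dagger-\widehat A)\nabla u_i,\nabla\psi)={}&(f_i+\nabla\cdot\widehat\sigma_i,\psi)+(g_i-\vec n\cdot\widehat\sigma_i,\psi)_{L^2(\partial\Omega)}\\&+(\widehat\sigma_i-\widehat A\nabla z_i^\delta,\nabla\psi)+(\widehat A\nabla(z_i^\delta-u_i),\nabla\psi).\end{aligned}$$

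Thus $R(\widehat A-A^\dagger)\le C\delta$, and (3.4) applies. ∎

**Remark 3.3.** Sufficiently large tanh networks contain the required pair, since they approximate smooth functions in $W^{m,\infty}$ [11, Proposition 4.8]. For small $\delta$, the approximant lies in $\mathcal K$ by Assumption 2.1.

## 4 Examples and discussions

We take $m=2$. In the first two examples $A^\dagger=I$.

**Example 4.1.** Let $d=2$. The harmonic potentials $x_1$, $x_2$, $x_1^2-x_2^2$ give $\omega(\delta)\asymp\delta^{1/2}$, and no three source-free experiments do better. Replacing the last potential by $x_1^2+x_2^2$ requires only a constant source. The space $W$ becomes the trace-free matrices, whose nonzero elements are invertible, and $\omega(\delta)\asymp\delta^{2/3}$.

**Example 4.2.** Let $d=3$. The six potentials
$$x_1,\quad x_2,\quad x_3,\quad x_2x_3,\quad x_1^2-x_2^2,\quad x_2^2-x_3^2$$
give $\omega(\delta)\asymp\delta^{1/2}$. Adding $x_1x_2$ and $x_1x_3$ gives $\delta^{2/3}$. For seven measurements, take the harmonic polynomials

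$$x_1,\quad x_2,\quad x_3,\quad x_1^2-2x_2^2+x_3^2,\quad x_1x_2+\varepsilon x_3(x_2^2-x_1^2),$$
$$x_1x_3+\tfrac\varepsilon2x_2(x_3^2-x_1^2),\quad x_2x_3+\varepsilon x_1(x_3^2-x_2^2).$$

A frame of $W$ consists of $I$ and

$$\operatorname{diag}(1,0,-1)+\varepsilon\begin{pmatrix}0&x_3&x_2\\x_3&0&x_1\\x_2&x_1&0\end{pmatrix}+O(|x|^2).$$

The symbol $p(0,\xi)$ fails to be injective only on the coordinate axes. At $\xi=e_j$, with $b_2=1$ and $\zeta,\zeta'$ the other two coordinate vectors, (3.3) equals $\varepsilon$ times the difference of the other two diagonal entries. So (H) holds for $\varepsilon=1$, and dilation produces the family with small $\varepsilon>0$. For these $\varepsilon$ we obtain $\omega(\delta)\asymp\delta^{4/7}$.

The cubic terms are essential. For $\varepsilon=0$, Lemma 3.2 applies with $\ell=1$, $\varphi=x_2$ and $G_0=\chi\operatorname{diag}(1,0,-1)$, and yields $\omega(\delta)\ge c\delta^{1/2}$.

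**Example 4.3.** In all numerical tests of [7] except its Example 4.4, the listed potentials span only the $d$ functions $x_j+x_j^3/3$. Since $d<N_0$, Lemma 3.1 applies; its proof is local and remains valid on a cube. Provided the ellipticity bounds are strict on some open set, even exact data do not determine the tensor in those eleven tests. The reconstructions there therefore also reflect the selection made by the penalty and the networks.

Some cases remain open for $d\ge4$. With sources allowed, they are $N=N_0$ for even $d$, and $N_0<N<\min(N_1,N_2)$. There our results place the best exponent between $1/2$ and $4/7$. In the source-free case, the same holds at $A^\dagger=I$ with $N_3$ in place of $N_2$. We make no claim about rough excitations, or about excitations that vary with $\delta$.
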